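# Optimal Rates of Variance Reduction by Multiple Proposals in Two Online Filtering Models

Claude

*Autonomous unpublished manuscript*

Li, Chen, and Tan (2016) reduce the asymptotic variance of a particle filter by combining $p$ proposal distributions through likelihood weights. We ask how small this variance can be when resampling is multinomial at every step and proposals are chosen before later observations arrive. The criterion is the asymptotic variance of the filtering mean, averaged over time and over data from the model. Their algorithm has a variance floor that does not depend on $p$. For the larger class in which each proposal has its own auxiliary function, we find the optimal rate in both of their test models. For the steady-state AR(1) model observed with noise, the optimum has exact order $\sqrt p\,b^p$ with an explicit $b$, while fully adapted sampling gives order $\kappa^p$ with $\kappa>b$. For the stochastic volatility model with autoregressive coefficient $\phi\in[1/2,1)$ and large $p$, the two rates are $\exp\{-\Theta(p\sqrt{1-\phi^2})\}$ and $\exp\{-\Theta(p(1-\phi^2))\}$. The last two upper bounds hold for every positive log-concave observation density. The attaining designs use the exact filter and are meant as benchmarks.

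KEY WORDS: Auxiliary particle filter; Control variates; Kolmogorov width; Lower bound; Stochastic volatility.

## 1. INTRODUCTION

A particle filter tracks the hidden state $x_n$ of a dynamic system through a weighted sample, which is updated as each observation $y_n$ arrives. Its accuracy depends on the proposal distribution and on the auxiliary function used in resampling (Pitt and Shephard 1999). In importance sampling, several proposals can be mixed, and their known integrals then supply control variates (Owen and Zhou 2000; Tan 2004). Li, Chen, and Tan (2016), referred to below as LCT, brought this device into filtering. Their likelihood-based mixture sequential Monte Carlo (LM-SMC) algorithm applies control variates to every term of the asymptotic variance, and it gave large gains in a noisy AR(1) model and a stochastic volatility model.

Two questions remain. The first is how much variance $p$ proposals can remove. The second, raised in Section 3.4 of LCT, is whether efficiency is lost by keeping a simple sampling law and using the other proposals only as control variates. Their example suggests that the loss is small once the sampler covers the target.

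Earlier optimality results treat different problems. Douc, Moulines, and Olsson (2009) optimize the auxiliary function for a given target. Guarniero, Johansen, and Lee (2017) describe a zero-variance likelihood estimate that needs the whole data record. For static integrals, Portier and Segers (2019) analyze growing families of given control variates, Henderson and Pasupathy (2026) optimize control coefficients jointly with the sampler, and Demange-Chryst, Bachoc, and Morio (2022) and Beh and Morio (2026) treat several integrands at once. In online filtering, the sample drawn at time $t$ must serve infinitely many integrands, indexed by data not yet seen. We know of no earlier lower bound over all online choices of sampler and control variates.

In this article, we answer both questions for the two models of LCT. We first show that LM-SMC has a floor caused by resampling. We then enlarge the class of algorithms so that the floor disappears, and prove upper and lower bounds for the best member of the class. These match up to a constant factor in the AR(1) model, and up to a universal factor in the exponent in the volatility model. In the enlarged class, the sampling law changes the exponential rate. Even sampling exactly from the current posterior is exponentially suboptimal in $p$.

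Several of the tools are borrowed. The dimension count is the standard one for widths (Pinkus 1985), and low-dimensional spaces of control variates for a family of integrands appear in Boyaval and Lelièvre (2010). The constant $b$ is the known eigenvalue ratio of the Gaussian kernel (Zhu et al. 1998). Our local expansions and trigonometric lower bound are close in spirit to the methods of Ma, Wu, and Yang (2024), who found a similar square-root effect in approximation by finite Gaussian mixtures.

Section 2 fixes notation and recalls LM-SMC. Section 3 defines the enlarged class and gives the general results. Section 4 treats the two models. All proofs are in the Appendix.

## 2. BACKGROUND AND NOTATION

### 2.1 The Filtering Problem

The state is scalar. The initial density $\pi_0$, the transition density $p(x_t|x_{t-1})$ and the observation density $p(y_t|x_t)$ are positive. Write $\pi_n(x_{0:t})$ for the normalized density of $x_{0:t}$ given $y_{1:n}$, and $\nu(f)$ for $\int f\,d\nu$. The target is $\mu_n=E(x_n|y_{1:n})$, assumed to exist. An error made at time $t$ reaches the estimate of $\mu_n$ through the function

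$$F_{t,n}(x_{0:t})=\pi_n(x_{0:t})\{E(x_n|x_{0:t},y_{1:n})-\mu_n\},\tag{1}$$

whose integral is zero. The $N(m,w)$ density is written $\mathcal N(\cdot\,;m,w)$, and $\mathcal N$ alone is the standard normal density.

### 2.2 Likelihood-Based Mixture SMC

At step $t$, LM-SMC resamples with an auxiliary function $\eta_t(x_{0:t-1})$ and propagates with a mixture $q_t(x_t|x_{0:t-1})$ of $p$ proposals. As the number $N$ of particles grows, the sampling law tends to

$$\nu_t=\pi_{t-1}\,\eta_t\,q_t/\pi_{t-1}(\eta_t).$$

Differences of the proposals, divided by $q_t$, form a vector $u_t$ of $p-1$ control variates satisfying

$$\int u_t(x_{0:t})\,q_t(x_t|x_{0:t-1})\,dx_t=0.\tag{2}$$

For multinomial resampling at every step, Theorem 2 of LCT gives, under moment conditions, the asymptotic variance

$$\operatorname{avar}_n=\sum_{t=1}^nD_t(F_{t,n}),\qquad D_t(F)=\min_\beta\operatorname{var}_{\nu_t}\!\left[F/\nu_t-\beta^Tu_t\right].\tag{3}$$

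We set $D_t(F)=\infty$ if $\int F^2/\nu_t=\infty$. Where finite, $D_t^{1/2}$ is a Hilbert seminorm.

## 3. ONLINE DESIGNS WITH MULTIPLE PROPOSALS

### 3.1 The Algorithm

An *online design of size $p$* is a sequence $(\eta_t,q_t,u_t)$ whose $t$th element depends on the data only through $y_{1:t}$. We require that $\eta_t,q_t>0$, that $\pi_{t-1}(\eta_t)<\infty$, and that $u_t$ has $p-1$ coordinates in $L^2(\nu_t)$. Condition (2) is not required. Every positive density on paths arises as some $\nu_t$.

**Algorithm.** Start from $\hat\pi_0=\pi_0$. At time $t$:

1. *Resampling and propagation.* Draw $N$ paths $x^{(j)}_{0:t}$ independently from $\hat\nu_t\propto\hat\pi_{t-1}\eta_tq_t$.
2. *Calibration.* Put $\tilde u_j=u_t(x_{0:t}^{(j)})-\hat\nu_t(u_t)$. Let $\zeta$ maximize $\sum_j\log(1+\zeta^T\tilde u_j)$, with $\zeta=0$ if there is no maximizer, and put $w_j=1/(1+\zeta^T\tilde u_j)$.
3. *Weighting.* Let $\hat\pi_t$ give path $j$ mass proportional to $w_jG_t(x_{0:t}^{(j)})$, where $G_t=p(x_t|x_{t-1})p(y_t|x_t)/(\eta_tq_t)$.

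*Remark 1.* The class describes $p$ proposals that each carry their own auxiliary function. Given pairs $(\eta^k,q^k)$ and proportions $\alpha_k\ge0$, take $\eta q=\sum_k\alpha_k\eta^kq^k$ and the controls $\eta^kq^k/(\eta q)$, one of which is redundant. A common auxiliary function gives LM-SMC, with independent instead of stratified allocation. Conversely, any bounded $u$ arises from the $p$ kernels $\eta q$ and $\eta q(C+u_k)$, with $C$ large. All of our upper bounds use bounded controls.

### 3.2 Theoretical Results

The first result is a routine extension of the theorem of LCT.

**Proposition 1.** For any design and data for which (3) is finite, $\sqrt N\{\hat\pi_n(x_n)-\mu_n\}$ converges in law to $N(0,\operatorname{avar}_n)$.

With data generated by the model, define the *long-run variance*

$$V=\limsup_{T\to\infty}\frac1T\sum_{n=1}^TE[\operatorname{avar}_n].$$

Let $V_p$ be the infimum of $V$ over online designs of size $p$. Let $V_p^{\rm fa}$ be the infimum over those with *fully adapted* sampling, $\nu_t=\pi_t$. These use $\eta_t=p(y_t|x_{t-1})$ and $q_t=p(x_t|x_{t-1},y_t)$, with arbitrary control variates.

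The next result shows why condition (2) must be dropped.

**Proposition 2.** If (2) holds at every step, then for every $p$ and all proposals and auxiliary functions,

$$\operatorname{avar}_n\ge\sum_{t=0}^{n-1}\Big(E\big[\,|E(x_n|x_t,y_{1:n})-\mu_n|\;\big|\;y_{1:n}\big]\Big)^2 .$$

Without (2), the variance can decay geometrically in a broad class of models. Put $\varepsilon=1-\phi^2$ and $v=\sigma^2/\varepsilon$, and assume that:

(C1) $x_0\sim N(0,v)$ and $x_t|x_{t-1}\sim N(\phi x_{t-1},\sigma^2)$ with $0<\phi<1$, and $p(y|x)$ is positive and log-concave in $x$.

**Theorem 1.** Under (C1), there is a constant $C$, depending only on $\phi$ and $\sigma$, such that for all $p\ge2$,

$$V_p\le Ce^{-p\sqrt\varepsilon/100},\qquad V_p^{\rm fa}\le Ce^{-p\varepsilon/100}.$$

The design behind this theorem places a grid of hypothetical values for the next state. Each grid point contributes the posterior conditioned on that value, multiplied by polynomials in $x_t$. For the first bound, the sampler also gives distant grid points polynomially decaying weight.

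*Remark 2.* If the horizon $n$ and all the data were known in advance, the single control $u_t=F_{t,n}/\nu_t$, when square integrable, would make (3) zero. The lower bounds below therefore measure the cost of working online.

## 4. TWO BENCHMARK MODELS

### 4.1 The AR(1) Model With Gaussian Observation Noise

Let $x_t|x_{t-1}\sim N(\phi x_{t-1},\sigma^2)$ with $0<\phi<1$, and $y_t|x_t\sim N(x_t,1)$. The steady-state filtering and prediction variances solve $P=S/(1+S)$ and $S=\phi^2P+\sigma^2$. Take $x_0\sim N(0,P)$, and define

$$a=\frac{\phi}{1+S},\qquad\kappa=\frac{a^2S}{1-a^2}<\frac12,\qquad\kappa_k=\kappa(1-a^{2k}),\qquad b=\frac{\kappa}{1+\sqrt{1-\kappa^2}}.$$

The Kalman smoothing recursions give

$$\operatorname{var}(x_t|y_{1:t+k})=P(1-\kappa_k),\qquad\operatorname{cov}(x_t,x_{t+k}|y_{1:t+k})=Pa^k.\tag{4}$$

Thus $\kappa$ is the fraction of the filtering variance that future data will explain.

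**Theorem 2.** In this model there are constants $c,C>0$, depending only on $\phi$ and $\sigma$, such that for all $p\ge1$,

$$c\sqrt p\,b^p\le V_p\le C\sqrt p\,b^p,\qquad c\,\kappa^p\le V_p^{\rm fa}\le C\kappa^p.$$

Since $\kappa/b>1.86$, the loss from fully adapted sampling grows exponentially in $p$. The optimal order is attained by a Cauchy sampler whose scale is $\sqrt p$ posterior standard deviations, with controls built from Hermite functions.

By Proposition 2 and (4), every LM-SMC design has

$$V\ge\frac{2P}{\pi}\sum_{k\ge1}\frac{a^{2k}}{1-\kappa_k}.$$

For $\phi=0.9$ and $\sigma=1.4$, this floor is about $0.038$. Table 3 of LCT reports values of $\operatorname{avar}_n$ from $0.064$ to $0.084$ with three proposals, so further proposals can add little within their algorithm. The same parameters give $\kappa\approx0.175$ and $b\approx0.088$.

### 4.2 The Stochastic Volatility Model

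Let the state follow (C1), and let $y_t|x_t\sim N(0,\bar\sigma^2e^{x_t})$. This observation density is log-concave in $x_t$. Consider the following condition on the sampler.

(C2) There is a constant $x^*$ such that, for each $t$, with probability at least $1/2$, we have $\nu_t(x_t\ge x)\le\exp\{-\phi^2x^2/(2v)\}$ for all $x\ge x^*$.

It says that the right tail of the sampler is no heavier than that of a slightly widened stationary law.

**Theorem 3.** There is a universal constant $C_0$ such that the following hold for $1/2\le\phi<1$.

(a) $V_p\ge e^{-C_0p\sqrt\varepsilon}$ for all $p\ge p_0(\phi,\sigma)$.

(b) Every online design of size $p\ge p_0(\phi,\sigma,x^*)$ that satisfies (C2) has $V\ge e^{-C_0p\varepsilon}$.

(c) Condition (C2) holds for bootstrap sampling, for fully adapted sampling, and for the defensive sampler in Section 4.2.1 of LCT.

Hence both exponents in Theorem 1 are sharp up to a universal factor. As the required variance tends to zero, each sampler in (c) needs at least a constant times $(1-\phi^2)^{-1/2}$ as many proposals as an optimal design. This factor diverges as volatility becomes more persistent.

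## 5. SUMMARY

With multinomial resampling, LM-SMC cannot pass a floor that is independent of the number of proposals. Separate auxiliary functions allow geometric decay under (C1). In both benchmark models nothing faster is possible, and the best exponent requires sampling beyond the current posterior.

The results have three limitations. They concern scalar states and multinomial resampling, so they do not cover the systematic resampling in the simulations of LCT. The limits are taken in the order $N$, $T$, $p$, and for large $p$ the criterion is sensitive to rare observations. Finally, the attaining designs depend on the exact filter, and we make no claim about their computing cost. The lower bounds hold even for designs with that knowledge.

## APPENDIX A: PROOF OF RESULTS

Put $\mathcal C_t^K=\sum_{k=0}^KE[D_t(F_{t,t+k})|y_{1:t}]$. Exchanging the sums over $t$ and $n$ gives, for every finite $K$,

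$$\liminf_tE\,\mathcal C_t^K\le V\le\sup_tE\,\mathcal C_t^\infty.\tag{A.1}$$

Because the design is online, $D_t$ is fixed once $y_{1:t}$ is given.

*Proof of Proposition 1.* The argument combines the induction of Douc and Moulines (2008) with the usual empirical likelihood expansion (Owen 2001). We show for every $h\in L^1(\pi_t)$ that $\hat\pi_t(h)\to\pi_t(h)$ in probability, and that the limit theorem holds whenever (3), with $h$ as the target in (1), is finite. Both statements are trivial at $t=0$.

Assume them at $t-1$. Then $\hat\nu_t(f)\to\nu_t(f)$ for every $f\in L^1(\nu_t)$. The average $\mathbb P_Nf$ over the new paths has the same limit. To see this, truncate $f$, and apply the conditional Chebyshev inequality to the bounded part and the conditional Markov inequality to the rest.

Discard redundant controls, so that $\Sigma=\operatorname{var}_{\nu_t}(u_t)$ is nonsingular. Then $\mathbb P_N\tilde u=O_P(N^{-1/2})$, $\mathbb P_N\tilde u\tilde u^T\to\Sigma$, and $\max_j|\tilde u_j|=o_P(N^{1/2})$. Uniformly for bounded $s$, the objective at $\zeta=s/\sqrt N$ is therefore

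$$s^T\sqrt N\,\mathbb P_N\tilde u-s^T\Sigma s/2+o_P(1).$$

By concavity, a maximizer exists with probability tending to one and is $O_P(N^{-1/2})$. Hence $\max_j|w_j-1|=o_P(1)$, and consistency at time $t$ follows.

Now let $f=F_{t,t}/\nu_t$, and let $\rho$ be its residual after regression on $(1,u_t)$ under $\nu_t$. The estimation error is $\{1+o_P(1)\}N^{-1}\sum_jw_jf_j$. The score equation gives $\sum_jw_j\tilde u_j=0$ and $\sum_jw_j=N$. Therefore

$$N^{-1}\sum_jw_jf_j=\hat\nu_t(f)+(\mathbb P_N-\hat\nu_t)\rho-\zeta^TN^{-1}\sum_jw_j\tilde u_j\rho_j.$$

The last term is $o_P(N^{-1/2})$, because $\operatorname{cov}_{\nu_t}(u_t,\rho)=0$. Given the past, $\sqrt N$ times the middle term is asymptotically $N(0,D_t(F_{t,t}))$. Its Lindeberg condition follows from the convergence of $\hat\nu_t(\rho^21_{|\rho|>M})$ for each $M$.

The first term is $\{1+o_P(1)\}\hat\pi_{t-1}(h')$, where $h'=F_{t-1,t}/\pi_{t-1}$ has mean zero. The functions (1) for $h'$ are $F_{s,t}$, $s<t$, so the induction hypothesis applies. Conditional characteristic functions combine the two limits. □

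*Proof of Proposition 2.* Under (2), the conditional mean of $F_{t,n}/\nu_t-\beta^Tu_t$ given $x_{0:t-1}$ is $F_{t-1,n}/\nu_t(x_{0:t-1})$ for every $\beta$. Its variance is at least $(\int|F_{t-1,n}|)^2$ by the Cauchy–Schwarz inequality. Sum over $t$. □

Let $\mathcal L(w)$ denote the densities equal to $\mathcal N(\cdot\,;0,w)$ times a log-concave function. We use two classical facts (Brascamp and Lieb 1976): marginals of log-concave functions are log-concave, and members of $\mathcal L(w)$ have variance at most $w$. The class is closed under exponential tilting, so its members also satisfy

$$Ee^{\lambda(X-EX)}\le e^{w\lambda^2/2}.\tag{A.2}$$

Let $B_\xi(x_{0:t})$ be the density of $x_{0:t}$ given $y_{1:t}$ and $x_{t+1}=\xi$.

**Lemma A.1.** Under (C1):

(i) the law of any $x_t$ given $y_{1:n}$ is in $\mathcal L(v)$;

(ii) the $x_t$-marginal of $B_\xi$ is in $\mathcal L(\sigma^2)$;

(iii) $\operatorname{var}\{E(x_n|x_t,y_{1:n})|y_{1:n}\}\le v\phi^{2(n-t)}$ for $t\le n$.

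*Proof.* Under the prior, the path is a linear function of $x_t$ plus an independent Gaussian vector. Integrating the likelihood over this vector gives (i). Part (ii) follows from $1/v+\phi^2/\sigma^2=1/\sigma^2$.

Given $x_s=x$ and $y_{1:n}$, the density of $x_{s+1}$ is proportional to $\mathcal N(\cdot\,;\phi x,\sigma^2)$ times a log-concave function that does not involve $x$. For Lipschitz $\psi$, the derivative in $x$ of the conditional mean of $\psi(x_{s+1})$ is thus $\phi\sigma^{-2}\operatorname{cov}\{\psi(x_{s+1}),x_{s+1}\}$, which has modulus at most $\phi\operatorname{Lip}(\psi)$. So $E(x_n|x_t,y_{1:n})$ is $\phi^{n-t}$-Lipschitz, and (i) gives (iii). □

*Proof of Theorem 1.* Constants here depend only on $\phi$ and $\sigma$. Both designs will have $\nu_t\ge\pi_t/2$. As one control take $(x_t-\mu_t)1_{|x_t-\mu_t|\le p}\,\pi_t/\nu_t$. By (A.2), it makes $D_t(F_{t,t})\le Ce^{-p}$.

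For $n>t$,

$$F_{t,n}=\int B_\xi\,\{E(x_n|x_{t+1}=\xi,y_{1:n})-\mu_n\}\,\pi_n(x_{t+1}=\xi)\,d\xi.$$

Let $\bar\pi$ be the density of $x_{t+1}$ given $y_{1:t}$. The Minkowski and Cauchy–Schwarz inequalities and Lemma A.1(iii) give

$$\mathcal C_t^\infty\le Ce^{-p}+\frac v\varepsilon\int\bar\pi(\xi)D_t(B_\xi)\,d\xi.\tag{A.3}$$

*Local expansion.* Fix an integer $\ell\ge0$, and put $k=4\ell^2$. Suppose $|\xi-\xi'|\le\sigma\ell/2$. Let $W$ be $x_t/\sigma$ centered under $B_{\xi'}$, and let $\Delta=\phi(\xi-\xi')/\sigma$. Then

$$B_\xi=B_{\xi'}e^{\Delta W}/B_{\xi'}(e^{\Delta W}),$$

and the denominator is at least 1. The terms of degree at least $k$ in the series for $e^{\Delta W}$ sum to at most $2^{-k}e^{2|\Delta W|}$ in modulus. By (A.2) and Lemma A.1(ii), some polynomial $Q$ of degree less than $k$ therefore satisfies

$$\int\{B_\xi-B_{\xi'}Q(x_t)\}^2/B_{\xi'}\le2\cdot4^{-k}e^{8\Delta^2}\le2e^{-2\ell^2}.\tag{A.4}$$

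Each of $J$ chosen centers $\xi'$ contributes the $k$ controls $x_t^jB_{\xi'}/\nu_t$, $0\le j<k$. They are bounded, since $B_{\xi'}/\pi_t=\mathcal N(\xi';\phi x_t,\sigma^2)/\bar\pi(\xi')$.

*Free sampler.* Put $\xi_i=\phi\mu_t+i\sigma$ and

$$\nu_t=\tfrac12\pi_t+c\sum_{i\in\mathbb Z}(1+i^2)^{-1}B_{\xi_i},$$

where $c$ normalizes. The centers are $\xi_{i\ell}$ for $|i|\le M=\lceil\varepsilon^{-1/2}\rceil$, so $J\le5\varepsilon^{-1/2}$.

Let $\theta=(\xi-\phi\mu_t)/\sigma$. For $|\theta|\le M\ell$, (A.4) gives $D_t(B_\xi)\le C(1+M^2\ell^2)e^{-2\ell^2}$. For every $\xi$, comparison with the nearest $\xi_i$ gives $D_t(B_\xi)\le\int B_\xi^2/\nu_t\le C(1+\theta^2)$. By (A.2), $\bar\pi(|\theta|>M\ell)\le2e^{-\ell^2/2}$ and $\bar\pi(\theta^4)\le C$. The Cauchy–Schwarz inequality now bounds the integral in (A.3) by $Ce^{-\ell^2/4}$.

*Fully adapted sampler.* Put

$$\chi(\xi)=-\sigma(\log\bar\pi)'(\xi)=B_\xi\{(\xi-\phi x_t)/\sigma\}.$$

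By Lemma A.1(i), $\chi'\ge\varepsilon/\sigma$. So $I=\{|\chi|\le\ell\}$ is an interval of length at most $2\sigma\ell/\varepsilon$. Cut it into $J=\lceil2/\varepsilon\rceil\le3/\varepsilon$ equal pieces, and use their midpoints as centers.

For $\xi\in I$ with nearest center $\xi'$, we have $\bar\pi(\xi)\le e^{\ell^2/2}\bar\pi(\xi')$ and $B_{\xi'}/\pi_t\le1/\{\sigma\bar\pi(\xi')\}$. Then (A.4) gives $\bar\pi(\xi)D_t(B_\xi)\le Ce^{-3\ell^2/2}$. For $\xi\notin I$,

$$\bar\pi(\xi)D_t(B_\xi)\le B_\xi\{\mathcal N(\xi;\phi x_t,\sigma^2)\}\le Ce^{-\chi^2/4}.$$

The last step uses $e^{-s^2/2}\le e^{-\chi s/2+\chi^2/8}$ and (A.2). Changing variables from $\xi$ to $\chi$ again bounds the integral in (A.3) by $Ce^{-\ell^2/4}$.

In both cases take $\ell=\lfloor\{(p-2)/(4J)\}^{1/2}\rfloor$, so that there are at most $p-1$ controls. Then $\ell^2/4\sim p/(16J)$, and (A.1) gives both bounds. □

Let $h_j$ be the Hermite functions, orthonormal in $L^2(dx)$, and let $H_j$ be the Hermite polynomials, orthonormal under $\mathcal N$. The identities used below, including Mehler's formula, are in Szegő (1975).

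**Lemma A.2.** There is a universal $C$ such that every $f=\sum_{j\le p}a_jh_j$ satisfies

$$a_{p-m}^2\le C(m+1)^3(p+1)^{-1/2}\|f\|_1^2,\qquad0\le m\le p.$$

*Proof.* We first bound $h_j'$ by Sonin's method. Since $h_j''=(x^2-2j-1)h_j$, the function $h_j'^2+(2j+1-x^2)h_j^2$ has derivative $-2xh_j^2$. Its value at 0 thus bounds $h_j'^2$ for $x^2\le2j+1$. Beyond that range $h_j^2$ is convex and tends to zero, so $h_j^2$ and hence $h_j'^2$ decrease in $|x|$. The values $h_{2k}(0)^2=\pi^{-1/2}\binom{2k}k4^{-k}$ and $h_{2k+1}'(0)^2=(4k+2)h_{2k}(0)^2$ now give $\|h_j'\|_\infty\le C(j+1)^{1/4}$.

Integrate $f$ against $\sqrt2h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}$. With $\alpha_j=\sqrt{j+1}\,|a_j|$, this gives

$$\alpha_{j-1}\le\alpha_{j+1}+C(p+1)^{1/4}\|f\|_1,\qquad1\le j\le p+1.$$

As $\alpha_j=0$ for $j>p$, we get $\alpha_{p-m}\le C(m+1)(p+1)^{1/4}\|f\|_1$. Finally use $(m+1)(p-m+1)\ge p+1$. □

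*Proof of Theorem 2.* Fix $y_{1:t}$, and put $s=(x_t-\mu_t)/\sqrt P$. Identify a function $f(s)$ with the function $\pi_t(x_{0:t})f(s)/\mathcal N(s)$ on paths. This preserves integrals and $L^1$ norms.

*Diagonal form of the cost.* By (4), the law of $s$ given $y_{1:t+k}$ is $N(m,1-\kappa_k)$, where $m\sim N(0,\kappa_k)$ given $y_{1:t}$. Mehler's formula gives

$$F_{t,t+k}=\sqrt P\,a^k\,\partial_m\mathcal N(s;m,1-\kappa_k)=\sqrt P\,a^k\sum_{j\ge1}\big(j\kappa_k^{j-1}\big)^{1/2}H_{j-1}(m/\sqrt{\kappa_k})\,\mathcal N(s)H_j(s).$$

For $k=0$, only the term $j=1$ is present. Put $\gamma_j=Pj\sum_{k\le K}a^{2k}\kappa_k^{j-1}$ and $d_j=D_t(\mathcal NH_j)$. Parseval's identity gives

$$\mathcal C_t^K=\sum_{j\ge1}\gamma_jd_j\quad\text{provided that}\quad\sum_{j\ge1}\gamma_j\int(\mathcal NH_j)^2/\nu_t<\infty.\tag{A.5}$$

The proviso holds whenever $\mathcal C_t^K<\infty$. Indeed, for $F=F_{t,t+k}$, the projection of $F/\nu_t$ on the span of $(1,u_t)$ has $L^1(\nu_t)$ norm at most $\|F\|_1+D_t(F)^{1/2}$, which is square integrable over future data. All norms on that span are equivalent, so $E[\int F^2/\nu_t\,|\,y_{1:t}]<\infty$.

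The mean value theorem gives $\kappa_k^j-\kappa_{k-1}^j\le j\kappa_k^{j-1}(\kappa_k-\kappa_{k-1})$ and $j\kappa_k^{j-1}(\kappa_{k+1}-\kappa_k)\le\kappa_{k+1}^j-\kappa_k^j$. Also $\kappa_{k+1}-\kappa_k=\kappa(1-a^2)a^{2k}$. Summing over $k$, with $A=P/\{\kappa(1-a^2)\}$, we obtain

$$Aa^2\kappa_K^j\le\gamma_j\le A\kappa^j.\tag{A.6}$$

*Fully adapted sampling.* Here $1-d_j$ is the squared norm of the projection of $H_j$ on a space of dimension at most $p-1$. So $\sum_{j=1}^pd_j\ge1$, and $\mathcal C_t^K\ge Aa^2\kappa_K^p$. Apply (A.1) and let $K\to\infty$. For the upper bound, take bounded controls within squared $L^2$ distance $\kappa^p$ of $H_1,\dots,H_{p-1}$. Then $d_j\le\kappa^p$ for $j<p$ and $d_j\le1$ otherwise, so $\mathcal C_t^\infty\le C\kappa^p$.

*A second basis.* For $0<\tau<1$, put $b_\tau=\tau/(1+\sqrt{1-\tau^2})$ and $e_j(s)=h_j\{(1-\tau^2)^{-1/4}s\}$. Mehler's formula expands the standard bivariate normal density with correlation $\tau$ in two ways:

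$$\sum_{j\ge0}\tau^j(\mathcal NH_j)(s)(\mathcal NH_j)(s')=c_\tau\sum_{j\ge0}b_\tau^je_j(s)e_j(s'),\tag{A.7}$$

where $c_\tau>0$ is continuous in $\tau$. Each family is orthogonal in a weighted $L^2$ space, so it admits no nontrivial square-summable linear relation. Therefore $\{\tau^{j/2}\mathcal NH_j\}$ and $\{(c_\tau b_\tau^j)^{1/2}e_j\}$ are both orthonormal bases of the reproducing kernel Hilbert space of (A.7). Write $\|\cdot\|_\tau$ for its norm.

*Lower bound for $V_p$.* Let $K\ge1$ and $\tau=\kappa_K$, and assume $\mathcal C_t^K<\infty$. Any $f$ in the span of $e_0,\dots,e_p$ with $\int f=0$ has the form $\sum_{j\ge1}c_j\mathcal NH_j$, with $\sum_jc_j^2\tau^{-j}=\|f\|_\tau^2$. By (A.5), (A.6) and the Cauchy–Schwarz inequality, this series converges absolutely in $L^2(1/\nu_t)$, and

$$Aa^2D_t(f)\le\|f\|_\tau^2\,\mathcal C_t^K.$$

Such functions form a space of dimension at least $p$. So some nonzero $f=\sum_{j\le p}a_je_j$ among them has $f/\nu_t$ uncorrelated with $u_t$. For this function, $D_t(f)=\int f^2/\nu_t\ge\|f\|_1^2$. On the other hand, Lemma A.2 gives

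$$\|f\|_\tau^2=c_\tau^{-1}\sum_{m\le p}a_{p-m}^2b_\tau^{m-p}\le Cp^{-1/2}b_\tau^{-p}\|f\|_1^2,$$

uniformly for $\tau\in[\kappa_1,\kappa]$. Thus $\mathcal C_t^K\ge c\sqrt p\,b_\tau^p$. Apply (A.1) and let $K\to\infty$.

*Upper bound for $V_p$.* Take $\tau=\kappa$. Let $\nu_t$ correspond to the density $r(s)=\{\pi\sqrt p(1+s^2/p)\}^{-1}$, and use the bounded controls $e_j/r$, $0\le j\le p-2$. The diagonal of (A.7) is integrable against $1/r$, so (A.5) applies. The trace of the quadratic form $D_t$ is the same in both orthonormal bases. Hence

$$\mathcal C_t^\infty\le Ac_\kappa\sum_{j\ge0}b^jD_t(e_j)\le Ac_\kappa\sum_{j\ge p-1}b^j\int\frac{e_j^2}r\le C\sqrt p\sum_{j\ge p-1}b^j\Big(1+\frac jp\Big)\le C\sqrt p\,b^p,$$

where we used $\int x^2h_j^2=j+1/2$. □

In the volatility model, put $z_t=\log\{y_t^2/(2\bar\sigma^2)\}$, which carries all the information in $y_t$ about the state. The noise $z_t-x_t$ has density

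$$g(s)=\pi^{-1/2}\exp(s/2-e^s)\le1,$$

and $\int e^{ws}g(s)\,ds=\pi^{-1/2}\Gamma(\tfrac12+w)$ for $\operatorname{Re}w>-\tfrac12$. Let $\bar g_t$ be the density of $z_{t+1}$ given $y_{1:t}$, and let $\pi_t(x)$ be the filtering density of $x_t$.

**Lemma A.3.** There is a constant $x^\circ=x^\circ(\phi,\sigma)$ such that, for each large $t$, with probability at least $3/4$,

$$\pi_t(x)\ge e^{-x^2/(2v\phi^2)}\quad\text{and}\quad\bar g_t(x)\le e^{-\phi^2x^2/(2v)}\qquad\text{for all }x\ge x^\circ.$$

*Proof.* Fix $K$ with $1-\phi^{2K}>\phi^2$. The sequence $z_s$ is stationary and $E\mu_s^2\le v$. So with probability at least $3/4$, the variables $\mu_{t-K}$, $\mu_t$ and $z_{t-K+1},\dots,z_t$ are bounded by a constant. On this event, $\pi_{t-K}$ puts mass at least $1/2$ on a fixed interval $|x'|\le C$. Since $g\le1$, the normalizing constant of the next $K$ updates is at most 1. Thus

$$\pi_t(x)\ge\tfrac12\inf_{|x'|\le C}\mathcal N\{x;\phi^Kx',v(1-\phi^{2K})\}\,E\Big[\prod_{s=t-K+1}^tg(z_s-x_s)\,\Big|\,x_{t-K}=x',x_t=x\Big],$$

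where the expectation is over the prior bridge with the $z_s$ fixed.

Under this bridge, each $x_s$ is a nonnegative multiple of $x$, plus a multiple of $x'$, plus Gaussian noise with a fixed law. For $x\ge0$, with probability at least $1/2$, all $x_s$ lie in $[-C,C(1+x)]$. The expectation is then at least $e^{-C(1+x)}$, which proves the first bound.

For $\lambda>0$, (A.2) gives

$$\bar g_t(x)\le\exp(-\lambda x+\lambda\phi\mu_t+v\lambda^2/2)\sup_se^{\lambda s}g(s),$$

and the supremum is at most $(\lambda+\frac12)^{\lambda+1/2}$. Taking $\lambda=x/v$ gives $\log\bar g_t(x)\le-x^2/(2v)+O(x\log x)$. □

Let $L_0$ and $L_1$ be the convolutions of $\mathcal N(\cdot\,;0,\sigma^2)$ with $g(s)$ and $sg(s)$, respectively. The next lemma limits the cancellation among their translates.

**Lemma A.4.** Fix an integer $M\ge1$. For an integer $k$, put $\delta=\sigma/\sqrt k$, $R=Mk\delta$ and $\lambda=k/R$. Let

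$$U(\xi)=\sum_{j=1}^{Mk}\{a_{0j}L_0(j\delta-\xi)+a_{1j}L_1(j\delta-\xi)\},\qquad\sum_j(a_{0j}^2+a_{1j}^2)=1.$$

If $k\ge k_0(\sigma,M)$, then

$$|U(\xi)|\le e^{4k}\min(1,e^{2\lambda\xi}),\qquad\int_{|\xi|\le90R}|U(\xi)|\,d\xi\ge e^{-172k}.$$

*Proof.* The functions $L_0$ and $L_1$ are bounded. Since $\sigma^2\lambda^2\le k$, for $l=0,1$ we also have

$$\sup_se^{2\lambda s}|L_l(s)|\le Ce^{2\sigma^2\lambda^2}\int(1+|s|)e^{2\lambda s}g(s)\,ds\le e^{2k+o(k)}.$$

These two facts give the first bound.

Let $Q_l(w)=\sum_ja_{lj}e^{-wj\delta}$ and $\Psi=\Gamma'/\Gamma$. For $w=\lambda+i\theta/\delta$,

$$\int U(\xi)e^{-w\xi}d\xi=\pi^{-1/2}e^{\sigma^2w^2/2}\,\Gamma(\tfrac12+w)\{Q_0(w)+\Psi(\tfrac12+w)Q_1(w)\}.\tag{A.8}$$

For $0\le\theta\le4\pi$, we have $|e^{\sigma^2w^2/2}|\ge e^{-8\pi^2k}$. Stirling's formula gives, uniformly in this range, $|\Gamma(\frac12+w)|=e^{o(k)}$ and $\Psi(\frac12+w)=\log w+o(1)$.

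Both $Q_l$ are $2\pi$-periodic in $\theta$. By Parseval's identity, $|Q_0|^2+|Q_1|^2\ge e^{-2k}$ at some $\theta\in[0,2\pi]$. The values of $\Psi$ at $\theta$ and $\theta+2\pi$ are $O(\log k)$, and their real parts differ by

$$\frac12\log\frac{M^{-2}+(\theta+2\pi)^2}{M^{-2}+\theta^2}+o(1)\ge\frac12.$$

Solving the two linear equations for $Q_0$ and $Q_1$ shows that the brace in (A.8) has modulus at least $e^{-k-o(k)}$ at one of these two points. Since $8\pi^2+1<81$, we get $\int|U|e^{-\lambda\xi}d\xi\ge e^{-81k}$.

By the first bound, the region $|\xi|>90R$ contributes at most $2\lambda^{-1}e^{-86k}$. On the remaining region $e^{-\lambda\xi}\le e^{90k}$, and the second bound follows. □

*Proof of Theorem 3.* Work on the event of Lemma A.3. In parts (a) and (b), $C$ denotes universal constants, and $p$ is large. When $z_{t+1}=z$,

$$F_{t,t+1}=\frac{\pi_t(x_{0:t})}{\bar g_t(z)}\{(z-\mu_{t+1})L_0(z-\phi x_t)-L_1(z-\phi x_t)\}.$$

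The coefficient vector $(z-\mu_{t+1},-1)$ has length at least 1. Divide the brace by this length, and call the result $U_z(\phi x_t)$. Then $\int\pi_tU_z=0$, and

$$\mathcal C_t^1\ge\int\frac{D_t(\pi_tU_z)}{\bar g_t(z)}\,dz.\tag{A.9}$$

Lemma A.4 allows arbitrary coefficients, so nothing more needs to be known about $\mu_{t+1}$.

Take at least $p$ points $z_j$ and weights $\omega_j>0$, and suppose that all $D_t(\pi_tU_{z_j})$ are finite. There is a nonzero vector $(c_j)$ such that $U=\sum_jc_jU_{z_j}$ makes $\pi_tU/\nu_t$ uncorrelated with $u_t$. Then $D_t(\pi_tU)=\int(\pi_tU)^2/\nu_t$. For any interval $I$, the triangle and Cauchy–Schwarz inequalities give

$$\sum_j\omega_jD_t(\pi_tU_{z_j})\ge\frac{\{\int_I\pi_t(x)|U(\phi x)|\,dx\}^2}{\nu_t(x_t\in I)\sum_jc_j^2/\omega_j}.\tag{A.10}$$

If some term on the left is infinite, the lower bounds below hold trivially.

*Part (a).* Apply Lemma A.4 with $M=\lceil\varepsilon^{-1/2}\rceil$ and $k=\lceil p/M\rceil$. For $Z\in[91R,91R+\delta)$, use the points $Z+j\delta$, $1\le j\le Mk$, with $\omega_j=1$ and $I=\{x:|\phi x-Z|\le90R\}$.

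On $I$ we have $R\le x\le364R$. Also $R^2/v=M^2\varepsilon k\le4k$. Lemma A.3 thus gives $\pi_t\ge e^{-Ck}$ on $I$, and by Lemma A.4 the right side of (A.10) is at least $e^{-Ck}$. Integrate over $Z$ and use $\bar g_t\le1$ in (A.9). This gives $\mathcal C_t^1\ge\delta e^{-Ck}$. Since $k\le p\sqrt\varepsilon+1$, (A.1) proves (a).

*Part (b).* If $\varepsilon>1/100$, the claim follows from (a). Otherwise, intersect the event of Lemma A.3 with that of (C2), which leaves probability at least $1/4$. Apply Lemma A.4 with $M=1$ and $k=\lceil p/J\rceil$, where $J=\lceil1/(400\varepsilon)\rceil$. Now $R^2=\sigma^2k$.

For an offset $s\in[0,\delta)$, put

$$Z_m=R/\varepsilon+400mR+s,\qquad0\le m<J.$$

These numbers lie in $[R/\varepsilon,2R/\varepsilon]$ for large $k$. Block $m$ consists of the points $Z_m+j\delta$, $1\le j\le k$, each with weight $\omega_m=\exp\{\phi^2Z_m^2/(2v)\}$. By Lemma A.3, $1/\bar g_t\ge\omega_m$ on block $m$. The range of the $Z_m$ and the bound $\phi^2\ge0.99$ give

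$$e^{198k}\le(\omega_{m+1}/\omega_m)^{1/2}\le e^{400k}.$$

Let $r_m$ be the Euclidean norm of the coefficients $c_j$ in block $m$. Choose a block that maximizes $r_m^2/\omega_m$, and write $r,\omega,Z$ for its values. Consider the window $|\xi-Z|\le90R$. By Lemma A.4, a block $d$ places to the left contributes at most $re^{4k-198kd}$ to $|U|$ there. A block $d$ places to the right contributes at most

$$re^{400kd}e^{4k}e^{180k-800kd}=re^{184k-400kd}.$$

The chosen block has $L^1$ norm at least $re^{-172k}$ on the window, which dominates all the others together. So $\int_{|\xi-Z|\le90R}|U|\ge re^{-173k}$.

Take $I=\{x:|\phi x-Z|\le90R\}$ in (A.10). We have $\sum_jc_j^2/\omega_j\le Jr^2/\omega$. By Lemma A.3 and (C2), the right side of (A.10) is at least

$$J^{-1}e^{-346k}\exp\left[\frac{\phi^2Z^2+(Z-90R)^2-2\phi^{-4}(Z+90R)^2}{2v}\right].$$

The terms in $Z^2$ cancel up to order $\varepsilon$, so the numerator is at least $-C(\varepsilon Z^2+RZ+R^2)\ge-CR^2/\varepsilon$. Since $R^2/(\varepsilon v)=k$, the display is at least $J^{-1}e^{-Ck}$.

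As $s$ varies, the points sweep out disjoint intervals. Integration over $s$ and (A.9) give $\mathcal C_t^1\ge\delta J^{-1}e^{-Ck}$. Since $k\le400\varepsilon p+1$, (A.1) proves (b).

*Part (c).* With probability at least $1/2$, both $\mu_{t-1}$ and $z_t$ are bounded by a constant. We claim that each of the three laws $\nu_t$ is then at most a constant multiple of $\pi_{t-1}q$, where $q$ mixes normal kernels with slope in $[0,\phi]$, variance at most $\sigma^2$ and bounded intercept.

For bootstrap sampling this is immediate. For fully adapted sampling, the ratio to the bootstrap law is at most $1/\bar g_{t-1}(z_t)$. The sampler of LCT mixes the transition kernel with its product by a Gaussian function of fixed width centered at $z_t+\log2$, renormalized. Both kernels have the stated form. Its auxiliary function is $\varrho+c$, where $c>0$ and $\varrho$ is a multiple of a Gaussian function of $x_{t-1}$ with fixed width and bounded center. The ratio is therefore at most $\sup\varrho/\pi_{t-1}(\varrho)$. Lemma A.1(i) and Chebyshev's inequality bound both ratios, which proves the claim.

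Since $\phi^2v+\sigma^2=v$, (A.2) gives $\nu_t(x_t\ge x)\le C\exp\{-(x-C)^2/(2v)\}$ for large $x$, with $C=C(\phi,\sigma)$. This implies (C2). □
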